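# Strict Differentiability and the Reach of Pattern Searches

Claude

*Autonomous unpublished manuscript*

**Abstract:** Audet and Dennis proved that the limit of a refining subsequence of a Generalized Pattern Search (GPS) is stationary if the objective is strictly differentiable there. We ask when ordinary differentiability is enough. We first give a rational function of two variables that is differentiable everywhere, is locally Lipschitz and has no stationary point. On it, every GPS with integer directions converges to the origin from an open set of starting points, provided that the initial mesh size is small and the SEARCH stays within a constant multiple of the mesh size. The same function traps a class of sufficient decrease methods and, with high probability, a randomized mesh adaptive direct search. We then prove a lower bound for coordinate search in the plane: no SEARCH can make differentiability sufficient if its reach is bounded by a function of the mesh size that vanishes at zero. In contrast, differentiability does suffice for a SEARCH whose reach tends to zero at a pace set by the past iterates.

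**Key words:** Pattern search algorithm, mesh adaptive direct search, strict differentiability, Dini derivative, counterexample, lower bound.

## 1 Introduction

GPS methods were introduced by Torczon [12] and carried over to linear constraints by Lewis and Torczon [11]. Audet and Dennis [3] showed that their theory needs smoothness at one point only. If the iterates are bounded, then some subsequence of unsuccessful iterates converges while its mesh sizes tend to zero. If the objective is strictly differentiable [7] at the limit $\hat x$ of this *refining subsequence*, then $\nabla f(\hat x)=0$. This conclusion makes sense as soon as $f$ is differentiable at $\hat x$. Our aim is to find out what an algorithm must do for that weaker hypothesis to suffice.

The problem is
$$\min_{x\in\Omega} f(x),$$
where $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ and $\Omega$ is a polyhedron. As in [3], infeasible points are given the value $\infty$. All our examples have $\Omega=\mathbb R^2$ and a finite objective.

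The answer depends on the *reach* of the SEARCH, which is the largest distance from the incumbent to a SEARCH point. Let $\Delta_k$ be the mesh size.

- If the reach is $O(\Delta_k)$, one explicit rational function defeats every GPS with integer directions, from an open set of starting points and for small $\Delta_0$. It also defeats two kinds of methods that can poll in dense sets of directions (Theorem 3.4).
- If the reach is at most $\psi(\Delta_k)$, where $\psi$ tends to zero however slowly, a differentiable and locally Lipschitz function defeats coordinate search from a set of positive measure, again for small $\Delta_0$. This holds even if the SEARCH knows the function (Theorem 3.7).
- There is nevertheless a SEARCH whose reach tends to zero and for which differentiability at the limit suffices, also under linear constraints when the directions generate the tangent cones (Theorem 3.8).

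The closest earlier work is that of Audet [1]. Among his examples is a GPS run that converges to a point where the gradient exists and is not zero. Those examples use the flexibility of the GPS definition to produce particular runs. They leave open whether the failure disappears with other directions, a perturbed starting point, a better SEARCH or a semialgebraic objective.

Mesh adaptive direct search (MADS) [4] and sufficient decrease methods with dense directions [14] reach Clarke stationary points of Lipschitz functions. The generalized gradient of a differentiable function can be large [8], so this need not make the gradient vanish. Theorem 3.4 shows that the gap occurs on a rational function. The nonconvergence studied by Huang and Zhang [9] has a different cause, namely random poll sets that too often miss the descent directions. Our poll sets are always uniformly positive spanning.

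On the positive side, the covering step of Audet, Bouchet and Bourdin [2] yields local minimizers by sampling densely in a ball of fixed radius. That conclusion is stronger than ours, but the reach does not tend to zero. Our SEARCH borrows from [2] the idea of consulting past evaluations, and it uses a packing argument like the one in [5].

Section 2 describes the algorithms. Section 3 gives the rational example, then the lower bound, and then the positive result. Section 4 lists what remains open.

## 2 Generalized Pattern Search Algorithms

A GPS is specified by a finite family $\mathcal S$ of positive spanning sets, a rational number $\tau=p/q>1$ in lowest terms, and an integer $m\ge1$. Let $D$ be the union of the sets in $\mathcal S$. We take the directions in $D$ to be integer vectors. The directions in [3] are images of integer vectors under one nonsingular matrix, so a linear change of variables gives this form. The mesh $M_k$ consists of the points $x_k+\Delta_kSz$ with $S\in\mathcal S$ and $z$ integer. In particular, $M_k\subset x_k+\Delta_k\mathbb Z^n$.

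**A Basic GPS Algorithm**

- INITIALIZATION: Choose $x_0\in\Omega$ with $f(x_0)<\infty$, and $\Delta_0>0$.
- SEARCH AND POLL STEPS: Look for a point with a value below $f(x_k)$, first among finitely many points of $M_k$ (SEARCH), and then among the points $x_k+\Delta_kd$, $d\in S_k$, for some $S_k\in\mathcal S$ (POLL).
- PARAMETER UPDATE: If such a point is found, the iteration is *successful*. Take any one of them as $x_{k+1}$, and set $\Delta_{k+1}=\tau^i\Delta_k$ for an integer $0\le i\le m$. If there is none, the iteration is *unsuccessful*. Set $x_{k+1}=x_k$ and $\Delta_{k+1}=\tau^{-i}\Delta_k$ for an integer $1\le i\le m$. ∎

We use one result from the classical theory.

**Theorem 2.1** ([12]; [3, Theorem 3.2]) *If the iterates of a GPS are bounded, then $\liminf_k\Delta_k=0$.*

Our first example applies to the following three kinds of methods in $\mathbb R^2$. In each, the order of the evaluations and the choice among acceptable points are arbitrary.

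**(GPS)** Any algorithm of the above form whose reach is at most a constant times $\Delta_k$.

**(SD)** A sufficient decrease method [10] with parameters $\mu>0$ and $0<\theta<1<\gamma$. There is no mesh. The SEARCH points and the poll points $x_k+\Delta_kd$, $d\in S_k$, are arbitrary subject to (1) below. A point is acceptable if its value is below $f(x_k)-\mu\Delta_k^2$. The parameter $\Delta_k$ is multiplied by $\gamma$ after a success, and by $\theta$ when no trial point is acceptable.

**(MADS)** A randomized MADS in the style of [13], with no SEARCH. The frame size $\Delta_k$ is a power of two. Each iteration draws an orthonormal basis $w_1,w_2$ uniformly and independently of the past. The poll steps are $\pm\Delta_kw_1$ and $\pm\Delta_kw_2$, each rounded to a nearest point of $\Delta_k^2\mathbb Z^2$. Any decrease is acceptable. The frame size is doubled after a success and halved otherwise.

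In all three cases there are constants $b,\kappa>0$ such that
$$\|y-x_k\|\le b\Delta_k\ \text{ for all trial points } y,\qquad \max_{d\in S_k}d^Tw\ge\kappa\|w\|\ \text{ for all } w. \tag{1}$$
For (MADS), $S_k$ is the set of poll steps divided by $\Delta_k$, and (1) holds when $\Delta_k\le1/8$. We will not meet larger frame sizes.

## 3 Key Results

Put $s=x_1$ and $t=x_2-\sqrt2\,x_1$. We write $s_k,t_k$ for these coordinates of $x_k$, and $s(v),t(v)$ for those of a vector $v$. Our first objective is
$$f(x)=F(s,t)+s^{12},\qquad F(s,t)=\frac{t^2(t+s^2)}{t^2+s^4},\qquad F(0,0)=0. \tag{2}$$
Its graph is close to a sloping plane into which a trench has been cut along the line $t=0$. The trench has width of order $s^2$, too small to affect the derivative at the origin. We will show that the trial steps remain much shorter than this width.

**Lemma 3.1** *The function (2) is differentiable everywhere, locally Lipschitz, and analytic away from the origin. It has no stationary point, and $\nabla f(0)=(-\sqrt2,1)^T$. In the trench $K=\{s>0,\ |t|\le s^2/4\}$,*
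$$\frac{t^2}{2s^2}\le F\le\frac{2t^2}{s^2},\qquad t\,\partial_tF\ge\frac{t^2}{s^2},\qquad|\partial_sF|\le\frac{3t^2}{s^3}. \tag{3}$$

**Proof.** For $s\ne0$ we have $F=s^2g(z)$, where $z=t/s^2$ and $g(z)=z^2(1+z)/(1+z^2)$. Hence
$$\partial_tF=g'(z)=\frac{z(2+3z+z^3)}{(1+z^2)^2},\qquad\partial_sF=2s\,(g-zg')=-\frac{2sz^2(1+2z-z^2)}{(1+z^2)^2}.$$
Taking $|z|\le1/4$ gives (3). Both derivatives are bounded on bounded sets. Moreover, $|F-t|=s^2|z^2-z|/(1+z^2)\le2s^2$, and $F(0,t)=t$. So $f$ is differentiable at the origin with the stated gradient, and it is locally Lipschitz.

On the line $s=0$ we have $\partial_tf=1$. Elsewhere, $\partial_tf=0$ requires that $z$ be zero or the real root of $z^3+3z+2$, which lies in $(-1,0)$. In both cases $g(z)\ge0$, so $\partial_sf=2sg(z)+12s^{11}\ne0$. ∎

Fix one of the three methods. The letters $c$ and $C$ denote positive constants that depend only on its parameters and may change from line to line. The meaning of "small" depends on the same parameters.

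**Lemma 3.2** *Let $r>0$ be small, and suppose that*
$$x_k\in K,\qquad s_k\ge r/2,\qquad f(x_k)\le(4r)^{12},\qquad\Delta_k\le r^{9/4}. \tag{4}$$
*Then all trial points lie in $K$ and satisfy $r/4\le s\le5r$. There is a constant $C_1$ with $|t_k|,|t_{k+1}|\le C_1r^7$. If the iteration is successful, then $\Delta_{k+1}\le(r/8)^{9/4}$.*

**Proof.** By (3), any point of $K$ with $f\le(4r)^{12}$ has $s\le4r$ and $|t|\le C_1r^7$. The trial steps have length at most $br^{9/4}=o(r^2)$. This gives the first two claims.

Now let $v=x_{k+1}-x_k\neq0$, so that $|t(v)|\le2C_1r^7$.

For (GPS), $v/\Delta_k$ belongs to a fixed finite set of nonzero integer vectors. Since $\sqrt2$ is irrational, $|t(v)|\ge c\Delta_k$. Thus $\Delta_k\le Cr^7$.

For (SD), $f\ge0$ on $K$, so $\mu\Delta_k^2\le(4r)^{12}$. Thus $\Delta_k\le Cr^6$.

For (MADS), $v=\Delta_k^2(n_1,n_2)^T$ for a nonzero integer vector of length at most $b/\Delta_k$. From $|n_2^2-2n_1^2|\ge1$ we get $|n_2-\sqrt2n_1|\ge c\Delta_k$. Thus $|t(v)|\ge c\Delta_k^3$ and $\Delta_k\le Cr^{7/3}$.

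In each case $\Delta_{k+1}\le Cr^{7/3}\le(r/8)^{9/4}$. ∎

So (4) persists as long as $s_k\ge r/2$. The iterates could still escape by creeping along a level curve on the wall of the trench until the trench is too narrow to hold them. To rule this out, we divide the run into stages.

A *stage* with small parameter $r$ begins at an iteration with
$$x_k\in K,\qquad f(x_k)=(4r)^{12},\qquad s_k\ge r,\qquad\Delta_k\le r^{9/4}. \tag{5}$$
It lasts as long as $f(x_k)>(2r)^{12}$. Let $k_1$ be the first iteration of the stage, if any, with $s_{k_1}<r$. We say that a *traversal* occurs if some later iteration $k_2$ of the stage has $|s_{k_2}-s_{k_1}|\ge r/8$. We always take the first such $k_2$.

**Lemma 3.3** *For small $r$, methods (GPS) and (SD) make no traversal. For (MADS), the probability of a traversal, given the run up to the beginning of the stage, is at most $Ce^{-1/(72r)}$.*

**Proof.** Consider the iterations from $k_1$ until a traversal is completed or the stage ends. By Lemma 3.2 they satisfy (4), and their iterates lie on the *wall*
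$$W=\{x\in K:\ r/2\le s\le3r/2,\ (2r)^{12}<f(x)\le(4r)^{12}\}.$$
On $W$ we have $F>3000\,r^{12}$, and hence $2r^7\le|t|\le C_1r^7$.

By (3), $|\partial_sf|\le Cr^{11}$ whenever $r/4\le s\le5r$ and $|t|\le C_1r^7$. If also $|t|\ge r^7$, then $\partial_tf$ has the sign of $t$ and $|\partial_tf|\ge r^5/25$. Let $x$ and $y$ both lie in the same one of the two rectangles $\{r/4\le s\le5r,\ r^7\le\pm t\le C_1r^7\}$, with $|t(y)|\le|t(x)|$. Then
$$f(x)-f(y)\ge\tfrac1{25}r^5\,|t(x-y)|-Cr^{11}|s(x-y)|. \tag{6}$$

*Method (GPS).* Suppose that a traversal occurs. Split the distinct iterates from $k_1$ to $k_2$ into two lists according to the sign of $t$, keeping their order. Let $V^s_\pm$ and $V^t_\pm$ be the total variations of $s$ and $t$ along these lists. Since $f$ decreases along each list, (6) gives
$$V^t_\pm\le Cr^7+Cr^6V^s_\pm. \tag{7}$$

Every accepted step is $v=\Delta_kd$ with $d$ in a fixed finite set of integer vectors, so $|s(v)|\le C|t(v)|$. Call a step *crossing* if it changes the sign of $t$. A crossing step has $cr^7\le\Delta_k\le Cr^7$. The sum of two crossing steps $v,v'$ is therefore a multiple of some $d+\tau^id'$ with $|i|\le C$. These are finitely many rational vectors, and $t$ vanishes on no nonzero rational vector. Hence $|s(v+v')|\le C|t(v+v')|$ as well.

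Two consecutive members of one list differ either by a single step or by a vector $u=v+\sum_iv_i+v'$. Here $v,v'$ are crossing steps, and the $v_i$ join consecutive members of the other list. In the second case,
$$|s(u)|\le C|t(v+v')|+C\sum_i|t(v_i)|\le C|t(u)|+2C\sum_i|t(v_i)|.$$
Summing gives $V^s_++V^s_-\le C(V^t_++V^t_-)$. With (7), this yields $V^s_++V^s_-\le Cr^7$ for small $r$. Now $|s_{k_2}-s_{k_1}|$ is at most this sum plus the length of one crossing step. So it is less than $r/8$, a contradiction.

*Short steps in (SD) and (MADS).* By (1), some poll direction $d$ satisfies $-\operatorname{sign}(t_k)\,t(d)\ge\kappa$. If $x_k\in W$ and $\Delta_k\le r^7/(2b)$, then (6) shows that this direction decreases $f$ by at least $\kappa r^5\Delta_k/50$. For small $r$ this exceeds $\mu\Delta_k^2$. The iteration is thus successful in both methods.

It follows that there is a constant $c_1>0$ such that the iterations on the wall with $\Delta_k<c_1r^7$ form an initial segment, along which $\Delta_k$ grows geometrically. Together they move the iterate by at most $Cr^7$. Let $k'$ be the first iteration after this segment.

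*Method (SD).* Summing over the successful iterations on the wall from $k'$ on,
$$\sum\Delta_k\le\frac{\sum\Delta_k^2}{c_1r^7}\le\frac{(4r)^{12}}{\mu c_1r^7}=Cr^5.$$
The total movement is less than $r/8$, so there is no traversal.

*Method (MADS).* Let $0<\eta\le1$ be a constant to be fixed below. Call iteration $k\ge k'$ *marginal* if some poll point $y$ satisfies $f(x_k)-\eta r^{12}<f(y)<f(x_k)$. We bound the probability of this event given the past.

Such a point has $|t(y)|\le C_1r^7$. Replacing $s(y)$ by $s_k$ changes its value by at most $Cr^{11+9/4}$. For small $r$, we therefore have
$$|F(s_k,t(y))-F(s_k,t_k)|\le2\eta r^{12}.$$
This forces $|t(y)|\ge r^7$, because otherwise $F(s_k,t(y))\le8r^{12}$. By the lower bound on $|\partial_tf|$, the number $t(y)$ lies in one of two intervals of length at most $100\eta r^7$, both determined by the past.

Also $t(y)=t_k+\Delta_kt(w)+O(\Delta_k^2)$ for some $w\in\{\pm w_1,\pm w_2\}$, and $c_1r^7\le\Delta_k\le r^{9/4}$. So for small $r$, the number $t(w)$ lies in one of two predetermined intervals of length $C\eta$. Each of the four numbers $t(w)$ is $\sqrt3$ times the cosine of a uniform angle. The conditional probability of a marginal iteration is thus at most $C\sqrt\eta$. Fix $\eta$ so that this is at most $1/4$.

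Suppose that a traversal occurs, and let $N=k_2-k'$. The steps have length at most $br^{9/4}$, so $N\ge cr^{-5/4}\ge1/r$. Since $\Delta_k$ stays between $c_1r^7$ and $r^{9/4}$, at least $N/2-C\log(1/r)$ of these $N$ iterations are successful. At most $4^{12}/\eta$ of the successful ones are not marginal. Hence at least $N/3$ iterations are marginal when $r$ is small.

The martingale form of Hoeffding's inequality [6] states that $N$ adapted indicators with conditional means at most $1/4$ sum to $N/3$ or more with probability at most $e^{-N/72}$. Apply it to the indicators of marginal iterations from the stopping time $k'$ on, set to zero once the traversal is complete or the stage has ended. Summing over $N\ge1/r$ proves the lemma. ∎

**Theorem 3.4** *Let $f$ be the function (2). For each method of type (GPS), (SD) or (MADS) there is an $\bar s>0$ with the following property. Suppose that*
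$$0<s_0<\bar s,\qquad|t_0|<s_0^7,\qquad0<\Delta_0<s_0^3.$$
*Then every run of (GPS) or (SD) converges to the origin, where $\nabla f=(-\sqrt2,1)^T$. A run of (MADS) does so with probability at least $1-e^{-1/(100s_0)}$.*

**Proof.** We have $x_0\in K$ and $s_0^{12}\le f(x_0)\le3s_0^{12}$. So for small $\bar s$, a stage with $s_0/4\le r\le s_0$ begins at $k=0$.

Consider a stage with no traversal. All its iterates have $s_k\ge3r/4$. We claim that the stage ends. If not, the iterates remain in a compact set near which $f$ is smooth and $\nabla f\neq0$. By (1), every iteration with a sufficiently small $\Delta_k$ is then successful, so $\inf_k\Delta_k>0$. For (GPS), this contradicts Theorem 2.1. For (SD), it permits only finitely many successes, since $f\ge0$ on $K$. The same is true for (MADS), whose iterates then lie in a bounded part of a fixed translated lattice. But finitely many successes imply $\Delta_k\to0$. This proves the claim.

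The first iterate after the stage lies in $K$ and has $s\ge r/2$ and $(r/2)^{12}\le f\le(2r)^{12}$. Write its value as $(4r')^{12}$, so that $r/8\le r'\le r/2$. By Lemma 3.2, it satisfies (5) with parameter $r'$, and a new stage begins.

If no traversal ever occurs, there are infinitely many stages, and so $f(x_k)\to0$. Since $x_k\in K$ and $s_k^{12}\le f(x_k)$, we get $x_k\to0$. Lemma 3.3 now settles (GPS) and (SD). For (MADS), the probability of at least one traversal is at most
$$\sum_{j\ge0}Ce^{-2^j/(72s_0)}\le e^{-1/(100s_0)}$$
for small $\bar s$. ∎

**Remark 3.5** *The gradient tends to zero along the line $t=0$, so the origin is Clarke stationary, in agreement with [3], [4] and [14]. Yet its descent directions fill an open half plane. The runs above never evaluate $f$ outside a small ball, so $f$ may be altered far away to have compact level sets.*

### 3.1 A Lower Bound on the Reach

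One may hope that a SEARCH with a longer reach, such as $\sqrt{\Delta_k}$ or $1/\log(1/\Delta_k)$, will look over the wall of the trench. We now show that no such rule works for coordinate search. This time the trench is parallel to a row of the mesh and lies between two rows. The lowest point of each row moves toward the origin very slowly as the rows approach the floor.

In this subsection, $x=(s,t)^T$ are the ordinary coordinates. Let $\psi$ be positive and nondecreasing, with $\psi(\Delta)\to0$ as $\Delta\downarrow0$. Enlarging $\psi$ only strengthens the result, so we assume that $\psi(\Delta)\ge\sqrt\Delta$.

Choose $1\ge\epsilon_1\ge\epsilon_2\ge\dots>0$ with $\psi(j\epsilon_j)\le j^{-3}$. Note that $\epsilon_j\le j^{-7}$. Put $\lambda(\delta)=\log\log(1/\delta)$ for $0<\delta<1/e$. Choose $1\le\lambda_1<\lambda_2<\dots$ such that $\lambda_{j+1}-\lambda_j\ge j+2/\epsilon_{j+1}$ and
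$$\delta+\psi(j\delta)\le\epsilon_j\quad\text{whenever }\lambda(\delta)\ge\lambda_j. \tag{8}$$
There is a nonincreasing $C^1$ function $\zeta$, equal to $1$ up to $\lambda_1$, with $\zeta(\lambda_j)=1/j$ and $|\zeta'|\le\epsilon_{j+1}$ on $[\lambda_j,\lambda_{j+1}]$. Define $\sigma(t)=\zeta(\lambda(|t|))$ for $0<|t|<1/e$, with $\sigma(0)=0$ and $\sigma(t)=1$ for $|t|\ge1/e$. Then $\sigma$ is continuous, and $|t\sigma'(t)|\le1$ for $t\ne0$.

Let $\chi$ be a smooth function equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Set
$$H(s,t)=t^2\bigl(1+(s-\sigma(t))^2\bigr),\qquad f(s,t)=t+\chi(t/s^2)\bigl(H(s,t)-t\bigr), \tag{9}$$
with $f(0,t)=t$. Thus $f=H$ on $R=\{s>0,\ |t|\le s^2\}$.

**Lemma 3.6** *The function (9) is differentiable everywhere, locally Lipschitz, and $C^1$ away from the origin, with $\nabla f(0)=(0,1)^T$.*

*Suppose that $S_k$ contains $\pm e_1$ and consists of integer vectors of length at most $b$. Suppose also that $x_k$ and all poll points lie in $R$, and that $0<|t_k|\le1$. If iteration $k$ is unsuccessful, then*
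$$|s_k-\sigma(t_k)|\le\Delta_k/2,\qquad|t_k|\le16b^2\Delta_k.$$

**Proof.** Since $t\sigma'(t)$ is bounded, $H$ is $C^1$. Near the origin, wherever $|t|\le2s^2$, we have $|H-t|=O(s^2)$. Hence $f=t+O(s^2)$, and differentiating (9) shows that the gradient is bounded near the origin. This proves the first part.

The bound on $|s_k-\sigma(t_k)|$ follows from the failure of the directions $\pm e_1$. Next suppose that $u=\Delta_k/|t_k|<1/(16b^2)$. Some $d\in S_k$ has a second component opposite in sign to $t_k$. The corresponding poll point $(s',t')$ has $t'$ of the same sign as $t_k$, and $|t_k|/2\le|t'|\le(1-u)|t_k|$. Therefore $|\sigma(t')-\sigma(t_k)|\le2bu$. Since $\Delta_k\le u$, we get $|s'-\sigma(t')|\le4bu$. It follows that
$$H(s',t')\le t_k^2(1-u)^2(1+16b^2u^2)<t_k^2\le H(s_k,t_k).$$
So the iteration is successful, a contradiction. ∎

**Theorem 3.7** *Let $f$ be the function (9), which depends only on $\psi$. Consider any GPS in $\mathbb R^2$ with integer directions whose poll sets all contain $e_1$ and $-e_1$. For every small enough $\Delta_0$ there is a set $X$ of positive Lebesgue measure, independent of the SEARCH, with the following property. Every run that starts in $X$ and has reach at most $\psi(\Delta_k)$ at each iteration converges to the origin, where $\nabla f=(0,1)^T$.*

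**Proof.** Let $b$ bound the lengths of the directions, and put $B=16b^2\tau^m$. Choose an integer $I$ with $\tau^I\ge4B$, and a number $a\ge2$ with $\tau^a\ge p^2$. Define
$$Y=\bigl\{y\in(0,1):\ \operatorname{dist}(y,\,q^{-I}p^{-J}\mathbb Z)\ge q^{-I}p^{-2J}/8\ \text{ for all integers }J\ge0\bigr\}.$$
The condition for a given $J$ removes a set of measure $p^{-J}/4$, so $Y$ has measure at least $1/2$. Take
$$X=\{(s,t):\ t\in\Delta_0Y,\ |s-\sigma(t)|\le\Delta_0\}.$$

An *epoch* is a maximal sequence of iterations on which $\delta=\min_{i\le k}\Delta_i$ is constant. It begins with $\Delta_k=\delta$. Write $\delta=\tau^{-J}\Delta_0$, and let $j$ satisfy $\lambda_j\le\lambda(\delta)<\lambda_{j+1}$. Then $1/(j+1)\le\sigma(\delta)\le1/j$. By taking $\Delta_0$ small, we make $j$ as large as we please in every epoch. The constants $C$ below do not depend on $j$.

We prove by induction on the iterations that $x_0$ and all trial points lie in $R$, and that each epoch begins with
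$$|t|\le B\delta,\qquad|s-\sigma(t)|\le B\delta. \tag{10}$$
Property (10) holds at $k=0$, and the estimate (12) below shows that $x_0\in R$. Consider an iteration $k$, and assume both assertions for everything that precedes its trial points. In the next three paragraphs we consider only iterates up to $x_k$.

*The epoch visits few rows.* A row is a line on which $t$ is constant. By (10) and the decrease of $f=H$, the iterates of the current epoch have $|t|\le2B\delta$. An accepted step at iteration $i$ that changes the row alters $t$ by at least $\Delta_i$. So it has $\Delta_i\le4B\delta$, and $\Delta_i$ is one of $\delta,\tau\delta,\dots,\tau^I\delta$. All of these are integer multiples of $q^{-I}\delta$. The epoch therefore visits at most $4Bq^I+1$ rows.

*These rows avoid the floor.* By the same argument in all epochs so far, every step that changed the row had mesh size $\tau^\ell\Delta_0$ with $-J\le\ell\le I$. Hence $t-t_0\in\Delta_0q^{-I}p^{-J}\mathbb Z$. If $\Delta_0\le q^{-I}/8$, the definition of $Y$ gives
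$$|t|\ge\Delta_0q^{-I}p^{-2J}/8\ge\delta^a.$$
Also $|t|\le2B\delta\le\sqrt\delta$. Thus $|\lambda(|t|)-\lambda(\delta)|\le\log a$. For large $j$, both numbers lie in $[\lambda_{j-1},\lambda_{j+2}]$, where $|\zeta'|\le\epsilon_j$. So every row of the epoch satisfies
$$|\sigma(t)-\sigma(\delta)|\le\epsilon_j\log a. \tag{11}$$

*The iterates stay close together.* Let $E=|s-\sigma(t)|$. On a fixed row, $H$ is an increasing function of $E$. A new iterate on a row already visited in this epoch therefore has a smaller $E$ than the earlier iterates on that row. A first visit to a row uses a step of length at most $\psi(4B\delta)$; for poll steps this follows from $\psi(\Delta)\ge\sqrt\Delta$. By (8) and (11), such a visit increases $E$ by at most $C\epsilon_j$. There are boundedly many first visits, so all iterates of the epoch satisfy
$$|s-\sigma(\delta)|\le C\epsilon_j,\qquad|t|\le C\epsilon_j. \tag{12}$$

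*The trial points stay in $R$.* By (12), the accepted steps of the epoch have length at most $C\epsilon_j$. Each is at least as long as the mesh size at which it was taken. Hence $\Delta_k\le\max\{\delta,\tau^mC\epsilon_j\}\le j\epsilon_j$ for large $j$. All trial points of iteration $k$ are then within $\psi(j\epsilon_j)\le j^{-3}$ of $x_k$. They have $s\ge1/(j+1)-2j^{-3}$ and $|t|\le2j^{-3}$, so they lie in $R$.

If iteration $k$ ends the epoch, it is unsuccessful, and the new value of $\delta$ is at least $\tau^{-m}\Delta_k$. Lemma 3.6 then gives (10) for the new epoch. This completes the induction.

By (12) the iterates are bounded. Theorem 2.1 gives $\delta\to0$, and so $j\to\infty$. A last use of (12) shows that $x_k\to0$. ∎

### 3.2 Linearly Constrained Convergence Without Strict Differentiability

In both examples the reach is much smaller than the distance that remains to the limit. That distance is unknown during the run. It is enough, however, to repeat a search at a given scale whenever the iterates have moved appreciably on that scale.

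We return to a general polyhedron $\Omega\subset\mathbb R^n$, with tangent cone $T_\Omega(x)$ at $x$. Fix an integer $i_0\ge1$. For each *level* $i\ge i_0$, keep a set $A_i$ of past iterates, initially empty.

**The Anchored SEARCH**

- Let $i$ be the smallest level such that no point of $A_i$ is within distance $1/i^2$ of $x_k$. If $\Delta_k>1/i^2$, skip the SEARCH.
- Otherwise, add $x_k$ to $A_i$ and put $h=\Delta_k\lfloor1/(i\Delta_k)\rfloor$. Evaluate the feasible points among $x_k+hd$, $d\in D$. Accept the best of them if it improves on $x_k$. ∎

The level exists because only finitely many $A_i$ are nonempty. The trial points belong to $M_k$, there are at most $|D|$ of them, and $1/i-1/i^2\le h\le1/i$.

**Theorem 3.8** *Suppose that a GPS with the anchored SEARCH has bounded iterates. Then its reach is at most $\max_{d\in D}\|d\|/i_0$ and tends to zero. Let $\hat x$ be the limit of any subsequence along which $\Delta_k\to0$, and let $d\in D\cap T_\Omega(\hat x)$.*

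*(a) If $f$ is Lipschitz near $\hat x$, then $\displaystyle\liminf_{\alpha\downarrow0}\frac{f(\hat x+\alpha d)-f(\hat x)}{\alpha}\ge0$.*

*(b) If $f$ is differentiable at $\hat x$, then $\nabla f(\hat x)^Td\ge0$. Thus $\hat x$ is a KKT point if $D$ contains generators of $T_\Omega(\hat x)$. In particular, $\nabla f(\hat x)=0$ if $\hat x$ is interior to $\Omega$.*

**Proof.** The points of $A_i$ lie in a bounded set and are more than $1/i^2$ apart. So each level is searched finitely often, which gives the claims about the reach.

Fix a level $i$. Take $k$ in the subsequence so large that $\Delta_k\le1/i^2$ and no level up to $i$ is ever searched again. The level selected at iteration $k$ must exceed $i$, since otherwise it would be searched. Hence $x_k$ is within $1/i^2$ of $A_i$. As $A_i$ is finite, some $a_i\in A_i$ satisfies $\|a_i-\hat x\|\le1/i^2$.

When $a_i$ was added to $A_i$, the SEARCH considered the point
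$$y_i=a_i+h_id=\hat x+d/i+O(i^{-2}).$$
This point is feasible for large $i$. Indeed, $a_i$ is feasible, the direction $d$ respects the constraints active at $\hat x$, and the other constraints hold strictly near $\hat x$. So $f(y_i)$ was evaluated and is no smaller than the value of the next iterate. In both cases $f$ is continuous at $\hat x$, and therefore
$$f(y_i)\ge\lim_kf(x_k)=f(\hat x).$$

Part (b) follows by expanding $f(y_i)$ about $\hat x$ and multiplying by $i$. For (a), choose $i$ with $1/(i+1)<\alpha\le1/i$. Then $\|\hat x+\alpha d-y_i\|=O(\alpha^2)$, so $f(\hat x+\alpha d)\ge f(\hat x)-O(\alpha^2)$. ∎

Part (a) replaces the Clarke derivative of [3, Lemma 3.4] by the lower Dini derivative. The condition on $D$ in part (b) holds whenever $\mathcal S$ conforms to $\Omega$ in the sense of [3, Definition 3.6]. Combining the last two theorems gives an exact answer for coordinate search.

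**Corollary 3.9** *Consider GPS in $\mathbb R^2$ with the poll set $\{\pm e_1,\pm e_2\}$, and let $\psi$ be positive and nondecreasing. The following are equivalent.*

*(i) Some SEARCH rule with reach at most $\psi(\Delta_k)$ makes every limit of a refining subsequence stationary, in every bounded run on every differentiable, locally Lipschitz objective.*

*(ii) $\lim_{\Delta\downarrow0}\psi(\Delta)>0$.*

**Proof.** If (ii) fails, so does (i), by Theorems 3.7 and 2.1. If (ii) holds, apply Theorem 3.8 with $1/i_0\le\inf\psi$. ∎

## 4 Concluding Remarks

For a GPS whose trial points stay within a fixed multiple of the mesh size, the word "strictly" cannot be removed from the theorems of [3]. Neither a change of directions nor a small perturbation of the starting point helps, and the objective can be a rational function with no stationary point. For coordinate search, a longer reach does not help either, as long as it is bounded by a function of the mesh size that vanishes at zero. A record of the past iterates does help, at a cost of at most $|D|$ evaluations per iteration.

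Our examples are planar, and their sets of starting points are small and depend on the parameters of the method. Theorem 3.7 needs a pair of opposite directions common to all poll sets, and we do not know whether it holds for minimal positive bases. For MADS we have treated one randomized instance. Deterministic instances remain open.
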